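\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}_w^{\varrho}}
\DeclareMathOperator{\osc}{osc}

\title{A Short Proof of Universality for\\ Stochastic Reservoir Computers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic reservoir computer drives a random dynamical system with a time series and trains a linear map on the probabilities of its outcomes. Ehlers, Nurdin and Soh proved that stochastic echo state networks can approximate every fading memory functional. To separate two input histories, they invert products of transition matrices on an ``invertible subspace'' and tune the network so that the remote past cannot mask the difference. We give a shorter proof that needs neither step. By polynomial interpolation, one extra layer of nodes delays the output of any network by exactly one time step. Each past input can therefore be read off separately, and the Stone--Weierstrass theorem applies. The proof also shows that the invertible subspace hypothesis can be deleted from the theorem.
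\end{abstract}

A reservoir computer (RC) feeds a sequence of inputs into a fixed dynamical system and learns only the map from that system to the output. A class of RCs is called universal if its members approximate, uniformly over bounded input histories, every functional with fading memory. Since the work of Boyd and Chua \cite{BC}, the usual route to universality has been the Stone--Weierstrass theorem. It has been followed for state-affine systems \cite{GOa} and dissipative quantum systems \cite{CN}, among others; see \cite{MP} for a general account.

Ehlers, Nurdin and Soh \cite{ENS} took this route for stochastic echo state networks (ESNs), whose nodes return random values from a finite set. Theirs is the only proof of this result that we know of. Its difficult part is the separation of input histories. They locate the most recent time at which two histories differ, and then have to control both what comes after that time and what comes before it. The later inputs are undone by inverting transition matrices on a suitable subspace, which enters the theorem as a hypothesis. The earlier inputs are handled by confining the two outputs to intervals, which are made disjoint by fitting the network to the given pair of histories.

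The main point of this paper is that all of this can be replaced by one identity: \emph{the functionals of stochastic ESNs are closed under time delay}. A single node reads the latest input, so delayed copies of it read all the others. The ingredients of the identity are familiar. The closest earlier construction is that of Gonon and Ortega \cite{GoO}, who pass past inputs through a deterministic ESN along layers that approximate the identity map. Protecting a signal by sending it through many noisy components goes back to von Neumann \cite{vN}. Estimating a power of a mean without bias by a product of independent samples is classical in statistics \cite{Halmos}. What we add is that, combined with interpolation, this estimator makes the delay in a stochastic ESN exact.

\subsection*{Stochastic Reservoir Computers}

We use the model of \cite{ENS}. The inputs lie in the ball $\{u\in\R^n:\|u\|_1\le R_u\}$, where $R_u>0$. A stochastic RC is a Markov chain $(x_k)$ on a finite set $\mathcal X$ of outcomes, which under the input $u$ moves from $x$ to $y$ with probability $p_{yx}(u)$. The distribution $P_k$ of $x_k$ and the output $\hat y_k$ obey
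\begin{equation}
\label{eq:rc}
P_{k+1}=p(u_k)P_k,\qquad \hat y_k=W^\top P_k .
\end{equation}
The weight vector $W$ has one free entry for each outcome. We therefore treat it as an arbitrary function $W:\mathcal X\to\R$, so that $\hat y_k=\E\,W(x_k)$.

The output at time $0$ depends on the history $\uu=(u_{-1},u_{-2},\dots)$. Let $K_{R_u}$ be the set of all histories, with the metric
\[
\|\uu-\mathbf v\|_w=\sup_{t\ge1}\,w_t\|u_{-t}-v_{-t}\|_1 ,
\]
where the weights $w_t\in(0,1]$ decrease to zero. The terms with $t\ge T$ are at most $2R_uw_T$, so convergence in this metric is coordinatewise convergence, and $K_{R_u}$ is compact. The \emph{fading memory functionals} are the continuous real functions on $K_{R_u}$. They form the space $C(K_{R_u})$, which carries the supremum norm.

\subsection*{Stochastic Echo State Networks}

Fix a set $\Xi$ of $m$ real numbers and, for each $\zeta\in[-R_\zeta,R_\zeta]$, a probability vector $\varrho(\zeta)$ indexed by $\Xi$. A stochastic ESN with $L$ nodes has outcome set $\Xi^L$ and is specified by matrices $A\in\R^{L\times L}$ and $B\in\R^{L\times n}$. At each step, node $i$ \emph{receives} the $i$th entry of $z=Ax+Bu$ and draws its next value from $\varrho(z_i)$, independently of the other nodes:
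\begin{equation}
\label{eq:esn}
p_{yx}(u)=\prod_{i=1}^L\varrho_{y_i}\big((Ax+Bu)_i\big).
\end{equation}
There is no bias term, and we allow only those $A$ and $B$ for which every $z_i$ lies in $[-R_\zeta,R_\zeta]$ for all outcomes and inputs. The functional of the network with weights $W$ is its output after an infinitely long run,
\begin{equation}
\label{eq:G}
G(\uu)=\lim_{T\to\infty}\E\,[\,W(x_0)\mid x_{-T}=x\,].
\end{equation}
We check in the Methods section that this limit exists, does not depend on $x$, and equals $W^\top P_0$ for the unique solution of Eq.~\eqref{eq:rc}. The class of all these functionals, as $L$, $A$, $B$ and $W$ vary, is denoted by $\cG$.

\section*{Results}

\subsection*{Universality of Stochastic ESNs}

We prove the universality theorem in the following form.

\begin{theorem}[Universality]
\label{thm:main}
Suppose that $\varrho$ meets the following criteria.
\begin{enumerate}
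\item It is continuous on $[-R_\zeta,R_\zeta]$.
\item Any two of its values overlap: $\varrho^\top(\zeta_1)\varrho(\zeta_2)>0$.
\item For some $V\in\R^m$ and some $0<r\le R_\zeta$, the function $f(\zeta)=V^\top\varrho(\zeta)$ is strictly monotonic on $[-r,r]$.
\end{enumerate}
Then $\cG$ is a dense subset of $C(K_{R_u})$.
\end{theorem}

Theorem 1 of \cite{ENS} has the same conclusion and the same three criteria, with $r$ called $R_{\mathrm{mono}}$. It further requires $V$ to lie in the \emph{invertible subspace}, the largest subspace that the transition matrices $p(u)$ of a one-node network all map onto itself. That theorem is thus a special case of Theorem~\ref{thm:main}. The full proof is in the Methods section.

\subsection*{Examples}

Two examples with scalar inputs show how the delay works. Neither is needed for the proof. In both we put $\epsilon=r/R_u$.

\subsubsection*{Two-Outcome Networks}

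Let $\Xi=\{0,1\}$ and $f=\varrho_1$, as in the qubit and optical networks of \cite{ENS}. Arrange the nodes in a line, where node $1$ receives $\epsilon u_k$ and node $i+1$ receives $rx_{k,i}$. With $\alpha=f(0)$ and $\beta=f(r)-f(0)\ne0$, we have $\E\,x_{k+1,i+1}=\alpha+\beta\,\E\,x_{k,i}$, and so
\begin{equation}
\label{eq:line}
\E\,x_{0,t}=\alpha\sum_{i=0}^{t-2}\beta^i+\beta^{t-1}f(\epsilon u_{-t}).
\end{equation}
An affine function of node $t$ therefore has mean exactly $f(\epsilon u_{-t})$, whatever the other inputs are.

\subsubsection*{A Three-Outcome Network}

Let $\Xi=\{-1,0,1\}$, $R_\zeta=r=1/7$, and
\[
\varrho(\zeta)=\left(\tfrac13+\zeta,\ \tfrac13-2\zeta,\ \tfrac13+\zeta\right)^\top .
\]
Theorem~\ref{thm:main} applies with $V(\xi)=\xi^2$, for which $f(\zeta)=\frac23+2\zeta$. Since $\varrho$ is affine and each distribution $\varrho(\zeta)$ has mean zero, every one-node network satisfies $p(u)p(u')=\varrho(Bu)\one^\top$, where $\one$ is the all-ones vector. Its output depends on $u_{-1}$ alone, so one-node networks do not separate histories. Moreover $p(0)^2=\frac13\one\one^\top$, so a subspace mapped onto itself by $p(0)$, or by its transpose, contains only multiples of $\one$. For such vectors $V^\top\varrho$ is constant. Hence the extra hypothesis of \cite{ENS} fails for every $A$ and $B$.

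The missing memory can be recovered from a correlation. Let a node $x$ receive $\epsilon u_k$, and let two more nodes $y_1,y_2$ each receive $rx_k$. Put $g(\xi)=(\xi^2-\frac23)/(2r)$. Given $x_{-1}$, the variables $g(y_{0,1})$ and $g(y_{0,2})$ are independent with mean $x_{-1}$, so
\[
\E\,[\,g(y_{0,1})\,g(y_{0,2})\,]=\E\,x_{-1}^2=f(\epsilon u_{-2}).
\]
The general delay construction is this calculation with a polynomial in place of the square.

\section*{Discussion}

Our proof shares with \cite{ENS} the use of the Stone--Weierstrass theorem and the construction of sums and products. It differs in the separation step. Lemma~\ref{lem:delay} below replaces the invertible subspace, the separation theorem, and the determinant calculation for two outcomes (Definition 1, Theorem 4 and Corollary 1 of \cite{ENS}). We never compare the evolution of a network under two histories, because each separating functional depends on a single input coordinate. In addition, one classical inequality replaces the contraction criterion of \cite[Theorem 3]{ENS} and the general fading memory theorem quoted there from \cite{GOb}. Even that inequality serves only to give networks with feedback a well-defined output, as Corollary~\ref{cor:ff} shows.

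The simpler argument uses larger networks. Under their extra hypothesis, Ehlers, Nurdin and Soh separate a given pair of histories with one node, whereas we add a layer for each step of delay. The weights can also be large: recovering $f(\epsilon u_{-t})$ from Eq.~\eqref{eq:line} means dividing by $\beta^{t-1}$, which amplifies shot noise. Like the original theorem, Theorem~\ref{thm:main} concerns exact probabilities and places no bound on the number of nodes or runs.

\section*{Methods}

The one theorem we quote is the Stone--Weierstrass theorem \cite[Theorem 7.3.1]{D}: if $K$ is a compact metric space, then an algebra of continuous real functions on $K$ that contains the constants and separates points is dense in $C(K)$. The next three sections prepare its hypotheses, and we assume Criteria 1--3 in all of them.

\subsection*{Convergence and Fading Memory}

We first check that the class is well defined, by the standard oscillation estimate for Markov chains (see, for example, \cite{Seneta}).

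\begin{lemma}
\label{lem:conv}
The limit in Eq.~\eqref{eq:G} exists, is independent of $x$, and is continuous in $\uu$.
\end{lemma}

\begin{proof}
By Criteria 1 and 2, $\eta=\min_{\zeta_1,\zeta_2}\varrho^\top(\zeta_1)\varrho(\zeta_2)$ is positive. For $h:\Xi^L\to\R$ write $\osc h=\max h-\min h$. For any outcomes $x,x'$ and any $p=p(u)$,
\begin{equation}
\label{eq:osc}
(p^\top h)(x)-(p^\top h)(x')=\sum_{y,y'}p_{yx}\,p_{y'x'}\big(h(y)-h(y')\big)\le(1-\eta^L)\osc h .
\end{equation}
Indeed, the terms with $y=y'$ vanish, and by Eq.~\eqref{eq:esn} their total weight is $\prod_i\varrho^\top(z_i)\varrho(z_i')\ge\eta^L$, where $z=Ax+Bu$ and $z'=Ax'+Bu$.

The functions $h_T(x)=\E[W(x_0)\mid x_{-T}=x]$ satisfy $h_0=W$ and $h_{T+1}=p(u_{-T-1})^\top h_T$. Each value of $h_{T+1}$ is an average of values of $h_T$, so the intervals $[\min h_T,\max h_T]$ are nested. By Eq.~\eqref{eq:osc} their lengths are at most $(1-\eta^L)^T\osc W$. Hence $h_T(x)$ converges, uniformly in $\uu$, to a limit independent of $x$. Each $h_T(x)$ is a continuous function of $u_{-1},\dots,u_{-T}$, so the limit is continuous.
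\end{proof}

Definition \eqref{eq:G} agrees with the one in \cite{ENS}. Taking indicator functions for $W$, and any time $k\le0$ in place of $0$, gives limiting distributions $P_k$ that solve Eq.~\eqref{eq:rc}. Conversely, any solution in probability vectors has $W^\top P_0=h_T^\top P_{-T}\to G(\uu)$ for every $W$, and likewise at earlier times, so the solution is unique.

\subsection*{Polynomial Algebra}

This step is the block-diagonal construction of \cite{ENS}, written in terms of expectations.

\begin{lemma}
\label{lem:alg}
The class $\cG$ is an algebra that contains the constants.
\end{lemma}

\begin{proof}
A constant $W$ gives a constant functional. Let $G$ and $G'$ come from $(A,B,W)$ and $(A',B',W')$. The network with matrices
$\left(\begin{smallmatrix}A&0\\0&A'\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}B\\B'\end{smallmatrix}\right)$
runs the two networks independently. With the weights $W(x)+\lambda W'(x')$ its functional is $G+\lambda G'$, and with the weights $W(x)W'(x')$ it is $GG'$.
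\end{proof}

\subsection*{Separation}

Separation will follow from closure under the delay $S\uu=(u_{-2},u_{-3},\dots)$. We view $V$ as a function on $\Xi$. If a node receives $\zeta$ and returns $y$, then $V(y)$ has mean $f(\zeta)$.

\begin{lemma}[Delay]
\label{lem:delay}
If $G\in\cG$, then $G\circ S\in\cG$.
\end{lemma}

\begin{proof}
Let $G$ come from an $L$-node network $(A,B,W)$. Choose $c\in\R^L$ outside the finitely many hyperplanes $c^\top(x-x')=0$, where $x\ne x'$ range over $\Xi^L$, and scale it so that $|c^\top x|\le r$ on $\Xi^L$. By Criterion 3 the numbers $f(c^\top x)$ are distinct. Interpolation therefore gives a polynomial $q(s)=\sum_{d=0}^Nq_ds^d$ with
\[
q\big(f(c^\top x)\big)=W(x)\qquad\text{for all }x\in\Xi^L .
\]
Append $N$ nodes $y_1,\dots,y_N$, each of which receives $c^\top x$. The enlarged network has matrices
$\left(\begin{smallmatrix}A&0\\ \one c^\top&0\end{smallmatrix}\right)$ and
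$\left(\begin{smallmatrix}B\\0\end{smallmatrix}\right)$.
It is allowed because $r\le R_\zeta$, and its original nodes evolve as before. Give it the weights
\[
W'(x,y)=q_0+\sum_{d=1}^Nq_d\,V(y_1)\cdots V(y_d).
\]
Given the outcome at time $-1$, the variables $V(y_{0,1}),\dots,V(y_{0,N})$ are independent, each with mean $f(c^\top x_{-1})$. Hence
\[
\E\,[\,W'(x_0,y_0)\mid x_{-1},y_{-1}\,]=q\big(f(c^\top x_{-1})\big)=W(x_{-1}).
\]
Take expectations and let the starting time tend to $-\infty$. The output of the new network at time $0$ equals the output of the old one at time $-1$, which is $G(S\uu)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $\epsilon=r/R_u$ and fix $j\in\{1,\dots,n\}$. A single node that receives $\epsilon u_{k,j}$, with weights $V$, has the functional $f(\epsilon u_{-1,j})$. By Lemma~\ref{lem:delay}, the class $\cG$ then contains
\[
\uu\longmapsto f(\epsilon u_{-t,j})\qquad\text{for all }t\ge1\text{ and }1\le j\le n .
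\]
These functionals separate the points of $K_{R_u}$, since $f$ is injective on $[-r,r]$. By Lemmas~\ref{lem:conv} and~\ref{lem:alg}, $\cG$ is a subalgebra of $C(K_{R_u})$ containing the constants. The Stone--Weierstrass theorem shows that it is dense.
\end{proof}

We close with three consequences. The first two are Corollaries 2 and 3 of \cite{ENS}.

\begin{corollary}
Let $\varrho=(\varrho_1,1-\varrho_1)^\top$, where $\varrho_1$ is continuous, is strictly monotonic near $0$, and omits at least one of the values $0$ and $1$. Then $\cG$ is dense in $C(K_{R_u})$.
\end{corollary}

\begin{proof}
One of the two outcomes always has positive probability, which gives Criterion 2. For Criterion 3 take $V=(1,0)^\top$.
\end{proof}

\begin{corollary}
The stochastic RCs whose transition matrices are continuous in $u$ and uniformly contract the $1$-norm distance between probability vectors form a universal class.
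\end{corollary}

\begin{proof}
Take any $\varrho$ that meets the criteria, such as the three-outcome example. It suffices to show that its ESNs are contracting. For probability vectors $P,P'$ and any $h$ with $|h|\le1$, the entries of $P-P'$ sum to zero, so Eq.~\eqref{eq:osc} gives
\[
h^\top p\,(P-P')\le\tfrac12\osc(p^\top h)\,\|P-P'\|_1\le(1-\eta^L)\|P-P'\|_1 .
\]
The maximum of the left side over $h$ is $\|p(P-P')\|_1$.
\end{proof}

\begin{corollary}
\label{cor:ff}
Under Criteria 1 and 3 alone, the stochastic ESNs with strictly lower triangular $A$ have well-defined functionals, and these form a dense subset of $C(K_{R_u})$.
\end{corollary}

\begin{proof}
Generate each draw from the number the node receives and an independent uniform random variable. In such a network node $i$ receives only from the input and from nodes before it. By induction on $i$, its value at time $k$ is determined by the inputs and uniform variables at times $k-i,\dots,k-1$, provided the run started by time $k-i$. The expectation in Eq.~\eqref{eq:G} is therefore the same for all $x$ and all $T\ge L$, and it is continuous by Criterion 1. This replaces Lemma~\ref{lem:conv}, the only place where Criterion 2 was used. The rest of the proof starts from $A=0$, and the constructions in Lemmas~\ref{lem:alg} and~\ref{lem:delay} keep $A$ strictly lower triangular.
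\end{proof}

\section*{Data and Code Availability}
No data or code were used in this work.

\end{document}
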